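\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MG}{\textsf{MAXIMAL-GAIN}}
\newcommand{\LM}{\textsf{LOCAL MAX}}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\band}{band}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\gain}{gain}

\begin{document}

\title{A Short Proof of Corrected Throughput and Delay Guarantees for MAXIMAL-GAIN Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MAXIMAL-GAIN is a distributed scheduler for multi-band multi-radio networks, due to Chatterjee, Deb, Nagaraj and Srinivasan. Their main theorem asserts a running time of $\bO(\ln^2\Delta)$, a $1/\mu$ fraction of the stability region with $\mu=\beta_{\max}(2\kappa_1+3)$, and a mean total backlog of $\bO(MH/\epsilon)$. We give a short, self-contained analysis in which one drift computation yields throughput and delay together. We keep the idealizations of the original analysis: no control collisions between groups, ideal contention, and a radio available at the receiver of every winning link. The constant in the backlog bound is $3R^2$, where $R$ bounds the service and the root-mean-square arrivals of a node pair in one slot. We obtain the stated $\mu$, and in fact a smaller one, whenever each link suffers interference from at most $\kappa_1$ other groups. The original proof takes this condition for granted. We show by example that without it the theorem is false as printed. When the lowest band has the longest range, the correct worst-case order of $\mu$ is $\beta_{\max}\kappa_1^2$.
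\end{abstract}

\section{Introduction}

In a frequency-agile network, both the data rates and the interference pattern vary from band to band, and a node may have far fewer radios than there are bands. Chatterjee, Deb, Nagaraj and Srinivasan~\cite{cdns} proposed the \MG{} scheduler for such networks. It retains the schedule of the previous slot and lets each small group of nodes try to add one link on a random band.

Their Theorem~1 concerns a network with $M$ bands, $H$ node pairs and maximum degree $\Delta$. It asserts that a schedule is found in $\bO(\ln^2\Delta)$ mini-slots, that a $1/\mu$ fraction of the stability region is supported, and that the mean total backlog is at most $c_1MH/\epsilon$ when the load has slack $\epsilon$. Here
\begin{equation}\label{eq:mu}
\mu=\beta_{\max}\bigl(1+2(1+\kappa_1)\bigr),
\end{equation}
where $\beta_{\max}$ and $\kappa_1$ are graph parameters recalled in Section~\ref{sec:prelim}.

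{\bf Goal:} The proof in~\cite{cdns} first estimates the improvement of the schedule in one slot. It turns this into a recursion for the gap to the max-weight schedule, and solves the recursion in two cases according to the sign of its coefficient. It then adapts a stability theorem from~\cite{gps} and a delay analysis from~\cite{ljm}. The delay bound and the max-finding subroutine are left to a longer version. We want a single argument that needs none of these outside results.

{\bf Our approach:} We do not follow the gap over time. Let $q(t)$ be the vector of queues and $s(t)$ the vector of service rates. For a suitable constant $T\le M$ we use the Lyapunov function
\[
\tfrac12\|q(t)\|^2-(T-1)\ip{q(t)}{s(t-1)}.
\]
A heavy schedule drains the queues, which lowers the first term. A light schedule becomes heavier on average, and the second term gives credit for that at once. Together the two effects give a one-slot drift bound of the same form as for max-weight scheduling.

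\subsection{Our Contributions}

\begin{enumerate}
\item {\em A short proof.} Theorem~\ref{thm:main} gives the running time, throughput and delay guarantees from three brief lemmas and one drift computation. It uses the idealizations of~\cite{cdns}, which we list as (A1)--(A3). The constant is $c_1=3R^2$, where $R$ bounds the per-slot traffic and service of a pair (see Remark~\ref{rem:R}).

\item {\em A necessary correction.} We obtain~\eqref{eq:mu} when at most $\kappa_1$ other groups can interfere with a link. The proof in~\cite{cdns} uses this as though it always held. We do not prove the printed statement without it, because that statement is false (Proposition~\ref{prop:counter}). If the graph of every band is contained in that of the lowest band, then $\mu=5\beta_{\max}\kappa_1^2$ is valid, and this order is best possible.

\item {\em Receivers with few radios.} Assumption (A3), which is implicit in~\cite{cdns}, says that the receiver of a winning link has a radio for it. For a variant of the algorithm that needs extra signalling, the same proof gives the same throughput and delay without (A3).
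\end{enumerate}

\section{Related Work}

The quadratic drift analysis of max-weight scheduling is due to Tassiulas and Ephremides~\cite{te}. Tassiulas~\cite{tas} showed that randomly improving the previous schedule suffices for stability, by adding a term for the weight gap to the Lyapunov function. Sanghavi, Bui and Srikant~\cite{sbs} carried this over to local improvements that reach a fraction of the maximum weight, and Leonardi~\cite{leo} uses a gap term in a more general setting. Stability and delay for approximate max-weight schedulers and for schedulers with memory are also studied in~\cite{gps,sk,ypc,lls}.

Our Lyapunov function belongs to this line of work, and it can be seen as a perturbed Lyapunov function in the sense of~\cite{kus}. Its correction term is bilinear and does not involve the optimal schedule, so the error that it introduces is bounded in one line.

From~\cite{cdns} we take the algorithm, the parameter $\sigma$, and the splitting of the change in weight into gains and interference losses (Lemma~\ref{lem:step}). Lemma~\ref{lem:exchange} is an exchange argument of the kind usual in local search. We have not seen the longer version of~\cite{cdns}. Our proof of Lemma~\ref{lem:max} is the natural induction on phases and may resemble the one given there.

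\section{Preliminaries}\label{sec:prelim}

\subsection{Network Model}

Each band $j\in\{1,\dots,M\}$ has a connectivity graph $G_j$ on a common finite set of nodes. All degrees are at most $\Delta$, where $\Delta\ge2$. A {\em link} $l$ is an oriented edge of $G_{\band(l)}$, from $\tail(l)$ to $\head(l)$, and has rate $r_l>0$. Two links {\em interfere} if they use the same band $j$ and an endpoint of one is equal, or adjacent in $G_j$, to an endpoint of the other. Every node has $K\ge1$ radios. A {\em schedule} is a set of pairwise non-interfering links with at most $K$ links at each node. In particular, its links at any one node use distinct bands.

Each of the $H$ ordered node pairs $h$ joined by a link has a queue, which evolves by
\[
q_h(t+1)=[q_h(t)+A_h(t)-s_h(t)]^+ .
\]
Here $s_h(t)$ is the total rate given to $h$ by the schedule $S_t$ of slot $t$. The arrival vectors $A(t)$ are i.i.d., with mean $\lambda$ and finite second moments, and are independent of the scheduler's random choices. We fix $R$ such that, for every pair and every schedule,
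\begin{equation}\label{eq:R}
\Ex[A_h(t)^2]\le R^2\quad\text{and}\quad s_h(t)\le R .
\end{equation}
The queues and the schedule are initially empty. We write $Q_{tot}(t)=\sum_hq_h(t)$.

The nodes are divided once into {\em groups}. The {\em leaders} form an independent dominating set of $G_1$, and every other node is a {\em follower} of one adjacent leader. A link {\em belongs} to the group of its tail.

\begin{definition}[Group parameters]
Let $b$ be the largest number of links of a schedule that use one band and belong to one group. Let $\sigma$ be the maximum, over links $l$, of the number of groups other than that of $l$ which have a link interfering with $l$.
\end{definition}

\begin{definition}[Graph parameters~\cite{cdns}]
Let $\kappa_1$ be the largest size of an independent set of $G_1$ lying within two hops of one node. Let $\beta_{\max}$ be the largest number of links of a schedule that use one band.
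\end{definition}

Like~\cite{cdns}, we use $\beta_{\max}$ only through the inequality $b\le\beta_{\max}$. The definition above is the one printed there. The customary interference degree is smaller, since it counts only links that interfere with a fixed link. With that reading $b\le\beta_{\max}$ becomes a hypothesis, both in~\cite{cdns} and here.

\subsection{Scheduling Problem}

The {\em stability region} $\Lambda$ is the convex hull of the service vectors of all schedules. A scheduler {\em stabilizes} $\lambda$ if the mean backlog
\[
\overline Q=\limsup_{\tau\to\infty}\frac1\tau\sum_{t=0}^{\tau-1}\Ex[Q_{tot}(t)]
\]
is finite. Given queues $q$, a link $l$ on the pair $h$ has {\em weight} $y_l=q_hr_l$, so a schedule with service vector $s$ has total weight $\ip qs$. Let $W^*$ be the largest weight of a schedule. Then $\ip qx\le W^*$ for every $x\in\Lambda$.

\section{Synchronous MAXIMAL-GAIN}

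\subsection{Algorithm Overview}

In slot $t$, all weights are computed from $q(t)$. To start a link on band $j$, a node $v$ may have to give up one of its links in $S_{t-1}$. If it has a link on band $j$, it gives up that link. Otherwise, if all its $K$ radios are busy, it gives up its lightest link. Let $\loss(v,j)$ be the weight of the link given up, or $0$ if there is none, and put\footnote{Equation~(1) of~\cite{cdns} omits the factor $r_l$ in $y_l$. The proof there includes it.}
\[
\gain(l)=y_l-\loss(\tail(l),\band(l)).
\]
The schedule $S_t$ is built as follows.

\begin{enumerate}
\item The groups pick bands uniformly and independently.
\item Each group runs \LM{} (Section~\ref{sec:max}) on its band. This {\em nominates} at most one of its links, always one of positive gain.
\item The nominees contend for their bands. Each {\em winner} is activated, and its tail gives up the link described above.
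\item Links of $S_{t-1}$ that interfere with a winner are {\em silenced}. The remaining links stay active.
\end{enumerate}

The analysis in~\cite{cdns} rests on three idealizations, and so does ours.

{\bf (A1)} {\em The \LM{} messages of different groups do not collide.} In~\cite{cdns} this is arranged by coloring the groups and sharing time among the colors. The running time is then multiplied by the number of colors, which is $\bO(1)$ under isotropic propagation.

{\bf (A2)} {\em Contention is ideal.} Its duration is neglected and winners do not interfere with each other. Conditionally on all that precedes Step~3, a nominee that interferes with $x$ other nominees wins with probability at least $1/(1+x)$. A uniformly random order of back-off times has this property.

{\bf (A3)} {\em The head of a winner always has a radio for it.} The algorithm frees a radio only at the tail, and the proof in~\cite{cdns} activates every winner without charging for a radio at the head. The assumption holds automatically if $K\ge M$. It also holds for every $K$ if each receiver is in just one pair that carries traffic, as on a downlink. Some such assumption is needed. If $K=1$ and busy heads refuse winners, one sender can hold a head forever on a band that a second sender cannot use.

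\subsection{Computing Maximum Gain in a Group}\label{sec:max}

We use \LM{} with the parameters of~\cite{cdns}, rounded up to integers. In a group of $N\le\Delta+1$ nodes, each node finds its outgoing link of largest gain on the chosen band. The followers for which this gain is positive become {\em candidates}. There are $P=\lceil\log_{3/2}N\rceil$ phases, each of $\lceil\ln(eN)/\ln(9/8)\rceil$ mini-slots. A mini-slot is the time for one RTS-CTS exchange.

In each mini-slot of phase $i=0,\dots,P-1$, every candidate independently transmits its gain with probability $p_i=(3/2)^i/(2N)$. If exactly one transmits, the leader echoes the value, and all candidates whose gain does not exceed it withdraw, the sender included. At the end, the leader nominates the better of the last echoed link and its own best link, provided the gain is positive.

\begin{lemma}\label{lem:max}
Under (A1), \LM{} takes $\bO(\ln^2\Delta)$ mini-slots. If the group has a link of positive gain on its band, then with probability at least $3/4$ it nominates one of maximum gain.
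\end{lemma}

\begin{proof}
The running time is clear. We show that, with probability at least $3/4$, fewer than $1/(2p_i)$ candidates remain after $i$ phases for every $i\le P$. Since $1/(2p_P)\le1$, none then remains at the end, so the largest gain of a candidate has been echoed.

The claim holds for $i=0$. Assume it for $i$, and put $p=p_i$ and $a=\lceil1/(3p)\rceil$. It holds for $i+1$ as soon as fewer than $a$ candidates remain. While $x\ge a$ remain, it suffices that one of the $a$ best transmits alone. In each mini-slot this has probability
\[
ap(1-p)^{x-1}\ge\tfrac13(1-xp)\ge\tfrac16 .
\]
As $(6/5)^2>(9/8)^3$, the phase fails with probability at most $(eN)^{-3/2}$. There are $P\le N$ phases, and $e^{-3/2}<1/4$.
\end{proof}

\subsection{Throughput and Delay Guarantee}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), let $R$ be as in~\eqref{eq:R}, and let
\[
\mu>\mu_0:=2+\tfrac43\,b\,(1+\sigma).
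\]
Then \MG{} computes each schedule in $\bO(\ln^2\Delta)$ mini-slots, and the following hold.
\begin{enumerate}
\item[(i)] It stabilizes every $\lambda\in\Lambda/\mu$.
\item[(ii)] If $\lambda+\epsilon\mathbf 1\in\Lambda/\mu$ with $\epsilon>0$, then $\overline Q\le 3R^2MH/\epsilon$.
\end{enumerate}
If $\sigma\le\kappa_1$, one may take $\mu=\beta_{\max}(1+2(1+\kappa_1))$. If every $G_j$ is a subgraph of $G_1$, one may take $\mu=5\beta_{\max}\kappa_1^2$.
\end{theorem}

Appendix~\ref{app:main} contains the proof.

The bound $\sigma\le\kappa_1$ enters the proof in~\cite{cdns} where the number of rivals of a nominee is compared with a binomial variable with $\kappa_1$ trials. However, the leader of a rival can be three hops from the nearer endpoint of the link, and $\kappa_1$ looks only two hops away. No other argument can fill this gap.

\begin{proposition}\label{prop:counter}
For each integer $m\ge26$ there are a network and a grouping with $K=M$, all $G_j\subseteq G_1$, $\beta_{\max}\le m+1$ and $\kappa_1\le2m+1$, such that under (A1)--(A3) \MG{} fails to stabilize some $\lambda\in\Lambda/\mu'$, where $\mu'=(m+1)(m^2+1)/6$.
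\end{proposition}

Here $\mu'>(m+1)(4m+5)$, which is at least the value in~\eqref{eq:mu} under either reading of $\beta_{\max}$. So part~(i) of the printed theorem fails. Also $\mu'\ge\beta_{\max}\kappa_1^2/30$, so the last claim of Theorem~\ref{thm:main} has the right order. The example is given in Appendix~\ref{app:counter} and plays no part in the proof of Theorem~\ref{thm:main}. It is not geometric. Under isotropic propagation $\kappa_1=\bO(1)$, and the correction costs only a constant factor.

\begin{remark}[On the delay constant]\label{rem:R}
In~\cite{cdns}, $c_1$ is called universal. This presupposes a unit of traffic: multiplying all arrivals and rates by $c$ multiplies both $\overline Q$ and $\epsilon$ by $c$. Our unit is $R$, and $c_1=3R^2$ depends on nothing else. A pair may use several bands at once, so its service can reach $\min(K,M)\max_lr_l$. If only the rates of single links are normalized, our constant therefore depends on $K$. We do not remove that dependence.
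\end{remark}

\subsection{Extensions}

Consider the following variant. All groups use the same uniformly random band in each slot. The gain of a link is its weight minus the losses at {\em both} endpoints, and both endpoints of a winner give up the corresponding links. Tails must now learn the losses of their neighbors, and we make no claim about the time this takes.

\begin{corollary}\label{cor:variant}
Under (A1) and (A2) alone, and for every $K$, the variant satisfies (i) and (ii) of Theorem~\ref{thm:main} for all $\mu>\mu_0$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:main}.

\section{Conclusion}

Under the idealizations of~\cite{cdns}, the throughput and delay guarantees of \MG{} follow from one drift inequality, once the Lyapunov function includes the weight of the current schedule. The throughput factor is governed by the number $\sigma$ of competing groups, which cannot in general be replaced by $\kappa_1$.

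\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix a slot $t$ and condition on the past, so that $q=q(t)$ and $S=S_{t-1}$ are known. Write $\Ex_t$ for this conditional expectation. Let
\[
W=\ip q{s(t-1)},\qquad W'=\ip q{s(t)}
\]
be the weights of the old and new schedules. Let $g_{kj}$ be the largest gain of a link of group $k$ on band $j$, or $0$ if no such gain is positive. Put $g=\sum_{k,j}g_{kj}$.

The first lemma says that a light schedule leaves large gains. The second says that a fixed share of them is collected.

\begin{lemma}\label{lem:exchange}
$W^*\le 2W+bg$.
\end{lemma}

\begin{proof}
Let $S^*$ be a schedule of weight $W^*$. Its links at a node $v$ use distinct bands, which form a set $J$ with $|J|\le K$. Charge $\loss(v,j)$, for $j\in J$, to the link of $S$ at $v$ on band $j$ if there is one. The other losses vanish unless $S$ has $K$ links at $v$. In that case each equals the least of these $K$ weights, and enough uncharged links remain to give each loss its own. Thus $\sum_{j\in J}\loss(v,j)$ is at most the weight of $S$ at $v$. Summing over $v$,
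\begin{equation}\label{eq:charge}
\sum_{l\in S^*}\ \sum_{v\in\{\tail(l),\head(l)\}}\loss(v,\band(l))\le2W .
\end{equation}
Hence $W^*\le2W+\sum_{l\in S^*}\gain(l)$. The last sum is at most $bg$, since $S^*$ has at most $b$ links for each group and band.
\end{proof}

Put $n=1+\sigma$. Let $\theta\ge1/M$ be the probability that at least one of $n$ given groups picks a given band.

\begin{lemma}\label{lem:step}
$\Ex_t[W'-W]\ge\theta\bigl(\frac{3}{4n}g-W\bigr)$.
\end{lemma}

\begin{proof}
By Steps~3 and~4, $W'-W$ is at least the total gain of the winners minus the total weight of the silenced links.

For each link $l$, fix a set of exactly $n$ groups that includes the group of $l$ and the groups of all links interfering with $l$. Let $Z_l$ be the number of these that pick $\band(l)$. A link $l\in S$ is silenced only if $Z_l\ge1$, so the expected silenced weight is at most $\theta W$.

By (A1), we may generate the outcome of \LM{} for every group $k$ and band $j$ before the bands are drawn. Condition on these outcomes, and suppose the one for $(k,j)$ is a link $l$. By (A2), $l$ wins with probability at least
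\[
\Ex\bigl[\mathbf 1\{k\text{ picks }j\}/Z_l\bigr]=\theta/n ,
\]
where $0/0=0$. The equality holds because the corresponding ratios for the $n$ groups have equal means and add up to $\mathbf 1\{Z_l\ge1\}$. By Lemma~\ref{lem:max}, the outcome for $(k,j)$ has expected gain at least $\frac34g_{kj}$. Now sum over $k$ and $j$.
\end{proof}

{\bf The drift.} Eliminating $g$ between the two lemmas, and using $\frac43bn=\mu_0-2$, gives
\begin{equation}\label{eq:key}
\frac{W^*}{\mu_0}\le W+T\,\Ex_t[W'-W],\qquad T=\frac{\mu_0-2}{\mu_0\theta}.
\end{equation}
Note that $0<T\le M$. Define
\[
\Phi(t)=\tfrac12\|q(t)\|^2-(T-1)\ip{q(t)}{s(t-1)} .
\]
Completing the square shows that $\Phi(t)\ge-\frac12M^2HR^2$.

Write $A=A(t)$, $s=s(t)$ and $q'=q(t+1)$. Since $\|q'\|\le\|q+A-s\|$ and $\ip{q'}s=W'+\ip{q'-q}s$,
\begin{align*}
\Phi(t+1)-\Phi(t)\le{}&\ip qA-\bigl(W+T(W'-W)\bigr)\\
&+\tfrac12\|A-s\|^2-(T-1)\ip{q'-q}s .
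\end{align*}
We have $(A_h-s_h)^2\le A_h^2+s_h^2$ and $|q'_h-q_h|\le A_h+s_h$. By~\eqref{eq:R}, the second line therefore has mean at most $HR^2+2MHR^2\le3R^2MH$. Applying~\eqref{eq:key} to the first line,
\begin{equation}\label{eq:drift}
\Ex_t[\Phi(t+1)-\Phi(t)]\le\ip q\lambda-\frac{W^*}{\mu_0}+3R^2MH .
\end{equation}

{\bf Proof of (i) and (ii).} In both cases, for all $q$,
\begin{equation}\label{eq:slack}
\ip q\lambda-W^*/\mu_0\le-\epsilon\sum\nolimits_hq_h .
\end{equation}
In (i), this holds with $\epsilon=(\mu_0^{-1}-\mu^{-1})\min_lr_l/H$. Indeed, $\ip q\lambda\le W^*/\mu$, and serving a longest queue shows that $W^*\ge(\min_lr_l/H)\sum_hq_h$. In (ii), it holds with the given $\epsilon$, because $\ip q{\lambda+\epsilon\mathbf 1}\le W^*/\mu$.

Insert~\eqref{eq:slack} into~\eqref{eq:drift}, take expectations and sum over $t<\tau$:
\[
\epsilon\sum_{t<\tau}\Ex[Q_{tot}(t)]\le3R^2MH\,\tau+\Phi(0)-\Ex[\Phi(\tau)] .
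\]
As $\Phi$ is bounded below, $\overline Q\le3R^2MH/\epsilon$. This proves (i) and (ii). The running time is given by Lemma~\ref{lem:max}.

{\bf The two values of $\mu$.} Recall that $b\le\beta_{\max}$. If $\sigma\le\kappa_1$, the value in~\eqref{eq:mu} exceeds $\mu_0$ by at least $\beta_{\max}(2\kappa_1+5)/3-2>0$.

Now suppose that every $G_j$ is a subgraph of $G_1$, and measure hops in $G_1$. The set of nodes within two hops of a node $v$ is dominated by a maximal independent subset, which has at most $\kappa_1$ members. The leader of any node in the set is within two hops of one of these members. Leaders are independent, so each member accounts for at most $\kappa_1$ of them, and at most $\kappa_1^2$ groups meet the set. The tail of $l$, and of any link interfering with $l$, is within two hops of an endpoint of $l$. Hence $1+\sigma\le2\kappa_1^2$ and $\mu_0<5\beta_{\max}\kappa_1^2$. \hfill$\blacksquare$

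\begin{proof}[Proof of Corollary~\ref{cor:variant}]
All winners use one band, so no two share a node. Each has a radio at both ends, so $S_t$ is a schedule. Lemma~\ref{lem:exchange} still holds, because~\eqref{eq:charge} already counts both endpoints. Lemma~\ref{lem:step} holds with $\theta=1/M$, because its proof uses only the symmetry of the band choices among the groups. The rest is unchanged.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

{\bf The network.} Let $K=M=m^2+1$. There are $m^2$ {\em classes}. Class $i$ has a leader $c_i$, senders $u_{i0},\dots,u_{im}$ and receivers $v_{i0},\dots,v_{im}$. The graph $G_1$ consists of
\begin{itemize}
\item the edges $c_iu_{ia}$ and $u_{ia}v_{ia}$;
\item one clique on all the receivers;
\item $m$ disjoint cliques, each on the senders of $m$ classes.
\end{itemize}
For $j\ge2$, the graph $G_j$ consists of the edges $u_{ia}v_{ia}$ and all edges between receivers of different classes. Group $i$ is $c_i$ with its senders. The receivers form one further group, led by any one of them.

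The links from $u_{ia}$ to $v_{ia}$ on band $i+1$ are {\em fast} and have rate $1$. All other links have rate $1/((m+1)M^2)$. Each pair $(u_{ia},v_{ia})$ has independent Bernoulli arrivals of rate $1/\mu'$, and no other pair has traffic. The fast links together form a schedule, so $\lambda\in\Lambda/\mu'$. A class receives $6/M$ packets per slot on average, and its slow links serve at most $1/M$.

{\bf The parameters.} Every edge of $G_1$ meets one of the $m+1$ cliques, and links on band $1$ that meet the same clique interfere. On the other bands every link contains a receiver, and non-interfering links contain distinct receivers of one class. Hence $\beta_{\max}\le m+1$. At most $m$ of the $c_i$ lie within two hops of any node, and the $m+1$ cliques cover all nodes other than the $c_i$. Hence $\kappa_1\le2m+1$.

{\bf Instability.} Let $Q_i(t)$ be the backlog of class $i$, and let $F_i(t)$ be the number of its fast links in $S_t$. We claim that, if every class has positive backlog at time $t$, then
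\begin{equation}\label{eq:F}
\Ex_t[F_i(t)]\le\tfrac34F_i(t-1)+1/M .
\end{equation}
Class $i$ adds at most one fast link, and only when group $i$ picks band $i+1$. This accounts for the term $1/M$.

Suppose that $F_i(t-1)>0$. Then no sender of another class has a link on band $i+1$. These senders have zero loss there, so every other class has a link of positive gain on that band. With probability
\[
\tfrac{M-2}{M}\bigl(1-\tfrac1M\bigr)^{M-2}\ge\tfrac13,
\]
exactly one of the groups $1,\dots,m^2$ picks band $i+1$ and it is not group $i$. By Lemma~\ref{lem:max}, it then nominates a link with probability at least $3/4$. The group of receivers has no traffic and never nominates. So this link wins, and it silences all fast links of class $i$. This proves~\eqref{eq:F}.

Put $Y_i(t)=Q_i(t)-3F_i(t-1)$. While all $Y_i$ are positive, so are all $Q_i$, and~\eqref{eq:F} gives
\[
\Ex_t[Y_i(t+1)-Y_i(t)]\ge\tfrac5M-4\Ex_t[F_i(t)]+3F_i(t-1)\ge\tfrac1M .
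\]
For any $L$, the system reaches a state with all $Y_i>L$ with positive probability. It is enough that, for sufficiently many slots, every pair with traffic gets a packet and no group picks its fast band. Restart the clock there, and let $\tau$ be the first time at which some $Y_i\le0$.

Each $X_i(t)=Y_i(t\wedge\tau)-(t\wedge\tau)/M$ is a submartingale whose increments are bounded by some $C=C(m)$. The Azuma--Hoeffding inequality~\cite{azuma} states that
\[
\Pr\bigl(X_i(t)-X_i(0)\le-x\bigr)\le e^{-x^2/(2C^2t)} .
\]
Take $x=L+t/(2M)$. For large $L$, these probabilities sum to less than $1$ over all $i$ and $t\ge1$. With positive probability, therefore, $Y_i(t)>t/(2M)$ for all $i$ and all finite $t\le\tau$. On this event $\tau=\infty$ and the backlog grows linearly. Hence $\overline Q=\infty$. \hfill$\blacksquare$

\end{document}
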